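# THE LIMITS OF ITERATING THE VOLUMETRIC BARRIER FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For a linear matrix inequality of size $m$ in $n<m$ variables, the combined volumetric-logarithmic barrier has parameter $O(\sqrt{mn})$. It is built from the logarithmic barrier by one application of the map $F\mapsto\frac12\ln\det\nabla^2F$. We study the barriers that can be built from $k$ applications of this map and nonnegative linear combinations. For all $m>n\ge3$ we give a spectrahedron on which every such barrier has parameter at least $\exp(-O(8^k))\sqrt{mn}$, even if the coefficients are tailored to the instance. For polyhedra, with $n$ and $k$ fixed, we show that the best worst-case parameter is $\Theta(m^{1/(k+1)})$. Thus the polyhedral and semidefinite cases agree for $k=1$ and differ for every $k\ge2$.

*Key words.* Volumetric barrier, semidefinite programming, self-concordance, lower bounds.

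**1. Introduction.** Let $\mathcal S=\{x\in\mathbb R^n\mid S(x)=\sum_i x_iA_i-C\succeq0\}$, where the data are symmetric $m\times m$ matrices, and let $f(x)=-\ln\det S(x)$. For a function $F$ with positive definite Hessian, put

$$\mathcal V(F)=\tfrac12\ln\det\nabla^2F .$$

The volumetric barrier is $V=\mathcal V(f)$, and the combined barrier is $V+\rho f$. For polyhedra they are due to Vaidya (1996) and Vaidya and Atkinson (1993), and for $\mathcal S$ to Nesterov and Nemirovskii (1994). Anstreicher (2000) proved that for $n<m$ a multiple of the combined barrier has parameter $450\sqrt{mn}$. He pointed out as a surprise that this equals his polyhedral bound (Anstreicher 1997).

One application of $\mathcal V$ lowers the parameter from $m$ to $O(\sqrt{mn})$, so it is natural to try a second. There are two reasons to expect a further gain. First, the canonical barrier of a cone is a fixed point of $\mathcal V$ and has parameter $n$ (Hildebrand 2014, Fox 2015). Second, for a polyhedron, applying $\mathcal V$ resembles replacing constraint weights by the leverage scores that they induce. Iterations of that kind approximate Lewis weights and John ellipsoids (Cohen and Peng 2015, Cohen et al. 2019). Related iterations also occur in Kähler geometry; see Rubinstein (2008).

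For barriers formed from $k$ applications of $\mathcal V$ and nonnegative combinations, we prove the following.

- On spectrahedra with $m>n\ge3$, no fixed $k$ improves the worst-case bound $\sqrt{mn}$ by more than a constant factor. The examples use only $2\times2$ blocks and repeated linear inequalities.
- On polyhedra, $k$ applications give parameter $m^{1/(k+1)}$ times a polynomial in $n$ whose degree depends on $k$.
- The polyhedral exponent $1/(k+1)$ is optimal.

The lower bounds concern this construction and do not apply to all barriers. Parameters nearly linear in $n$ are attained by Lee and Sidford (2019) for polyhedra and by Song and Zhang (2026) for spectrahedra. Both barriers are defined through an inner optimization problem. Our results show that a fixed number of explicit volumetric steps recovers part of that gain for polyhedra with sufficiently many constraints, but only a constant factor for general spectrahedra. We know of no earlier self-concordance bounds, upper or lower, for $k\ge2$.

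The obstruction is as follows. To improve on $\sqrt m$, the iteration must amplify the effect of a constraint $y\ge0$ to which $V$ gives little weight. If that constraint is part of a block $sy\ge w^2$, the iteration also amplifies the term $w^2/(sy)$. This creates very large curvature at $w=0$. But an even convex function whose derivative is rational of bounded degree cannot concentrate its curvature at the origin.

Section 2 collects preliminaries, and §3 states the theorems. The lower bounds are proved in §4, and the polyhedral upper bound in §5.

**2. Preliminaries.** Let $G\ne\mathbb R^n$ be closed and convex. A convex $C^3$ function $F$ on $\operatorname{Int}(G)$ is a *$\vartheta$-self-concordant barrier* if it tends to infinity at the boundary and, for all $x$ and $\xi$,

$$|D^3F(x)[\xi,\xi,\xi]|\le2(D^2F(x)[\xi,\xi])^{3/2},\qquad (DF(x)[\xi])^2\le\vartheta\,D^2F(x)[\xi,\xi].$$

We use two standard facts (Nesterov and Nemirovskii 1994, §§2.1 and 2.3).

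PROPOSITION 2.1. *If $F$ is a $\vartheta$-self-concordant barrier for $G$, then $\vartheta\ge1$. If $x\in\operatorname{Int}(G)$ and $x+\xi\notin\operatorname{Int}(G)$, then $D^2F(x)[\xi,\xi]\ge1$.*

The next lemma is in the spirit of Newman's (1964) lower bound for rational approximation of $|x|$. We borrow from that work the idea of integrating over logarithmic scales.

LEMMA 2.2. *Let $\phi$ be smooth, even and convex on $[-a,a]$, and let $\phi'$ be a ratio of polynomials of degree at most $D$. Then $\phi''(0)\le e^{4D}\phi'(w)/w$ for $0<w\le a$.*

PROOF. We may assume that $\phi''(0)>0$. Then $\phi'(w)=w\,h(w^2)$, where $h$ is rational and positive on $[0,a^2]$. Counted with multiplicity, $h$ has at most $D$ complex zeros and poles $z_l$, all nonzero. With $w=e^x$,

$$\kappa(x):=\frac{d}{dx}\ln h(w^2)=2\sum_l\pm\frac{w^2}{w^2-z_l}=\frac{w\phi''(w)}{\phi'(w)}-1\ge-1 .$$

Let $\rho_l(x)=\exp(-|2x-\ln|z_l||)$ and $\rho=\sum_l\rho_l$. We claim that $\kappa\ge-4\rho$. This is clear where $\rho\ge1/4$. Where $\rho<1/4$, each $w^2/(w^2-z_l)$ is within $2\rho_l$ of $0$ or $1$. Hence $\kappa$ is within $4\rho<1$ of an even integer. That integer is nonnegative because $\kappa\ge-1$, which proves the claim.

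Each $\rho_l$ has integral $1$ over $\mathbb R$. Integrating the claim gives $\ln h(w^2)-\ln h(0)\ge-4D$. $\square$

For real numbers $\omega_0,\dots,\omega_{2k}$, write

$$\omega=\sum_d\omega_d,\quad \omega'=\sum_d(d+2)\omega_d,\quad \omega''=\sum_d(d+2)(d+3)\omega_d,\quad \omega^-=\sum_d\max(-\omega_d,0).\tag{1}$$

LEMMA 2.3. *There is $\alpha\in(0,1/4)$, depending only on $k$, such that $\omega>0$ and $\omega^-\le\alpha\omega$ imply $\omega''\ge2\omega$ and $(\omega')^2\le(1-2\alpha)\omega\omega''$.*

PROOF. Normalize $\omega=1$. If $\omega^-=0$, then $\omega''\ge6$, and the Cauchy–Schwarz inequality gives $(\omega')^2\le\frac{2k+2}{2k+3}\omega''$. The result follows by continuity and compactness of the simplex. $\square$

For a function $h$ on a box $\Omega$, we use the norm

$$\|h\|_r=\sum_{|\nu|\le r}\frac{1}{\nu!}\sup_\Omega|\partial^\nu h| .$$

For a matrix of functions we add the norms of the entries. These norms are submultiplicative, and a second partial derivative of $h$ has $\|\cdot\|_{r-2}$ at most $r^2\|h\|_r$. Without a subscript, $\|\cdot\|$ is the Euclidean or Frobenius norm.

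**3. Main results.** We assume that the $A_i$ are linearly independent and that $S(x)\succ0$ for some $x$. Polyhedra correspond to diagonal data. Consider a sequence

$$F_0=f,\qquad F_j=b_jf+\sum_{i<j}a_{ji}\mathcal V(F_i),\quad j=1,\dots,k,\tag{2}$$

where all $b_j,a_{ji}\ge0$ and each $F_j$ has positive definite Hessian on $\operatorname{Int}(\mathcal S)$. We call $F_k$ a *volumetric function of level $k$*. The coefficients may depend on the data in any way, and the intermediate functions need not be self-concordant. Additive constants are ignored throughout.

Level 1 contains all positive multiples of $f$, $V$ and $V+\rho f$. Level $k$ contains the lower levels, as well as the result of repeating $F\mapsto\mathcal V(F)+\rho F$ with any $k$ nonnegative values of $\rho$ that keep the Hessians positive definite.

THEOREM 3.1. *There is an absolute constant $c$ with the following property. For all $m>n\ge3$ there is a spectrahedron in $\mathbb R^n$, of size at most $m$, on which for every $k\ge1$ each $\vartheta$-self-concordant barrier of level $k$ has*

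$$\vartheta\ge\exp(-c\,8^k)\sqrt{mn}.$$

Thus the bound of Anstreicher (2000, Theorem 3.2) has the optimal order at every fixed level. Improving it by a fixed positive power of $m/n$ requires level $\Omega(\ln\ln(m/n))$.

THEOREM 3.2. *For each $k\ge1$ there are positive constants $c_k$ and $d_k$ such that the following hold for all $m>n\ge1$.*

(1) *Every polyhedron in $\mathbb R^n$ given by $m$ inequalities has a $\vartheta$-self-concordant barrier of level $k$ with $\vartheta\le(2n)^{d_k}m^{1/(k+1)}$. Its coefficients depend only on $m$, $n$ and $k$.*

(2) *On some polyhedron in $\mathbb R^n$ given by at most $m$ inequalities, every $\vartheta$-self-concordant barrier of level $k$ has $\vartheta\ge c_k\,n\,(m/n)^{1/(k+1)}$.*

TABLE 1. Order of the best worst-case parameter, for fixed $n\ge3$ and fixed level.

| | Level 1 | Level 2 | Level $k$ |
|---|---|---|---|
| Polyhedral | $m^{1/2}$ | $m^{1/3}$ | $m^{1/(k+1)}$ |
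| Semidefinite | $m^{1/2}$ | $m^{1/2}$ | $m^{1/2}$ |

**4. The lower bounds.** For $N\ge1$, let $\mathcal S_N\subset\mathbb R^3$ be defined by

$$S(s,y,w)=\begin{pmatrix}s&w\\w&y\end{pmatrix}\oplus(1-y-w)I_N\oplus(1-y+w)I_N\succeq0 .$$

Its logarithmic barrier is

$$f=-\ln(sy-w^2)+Ng,\qquad g=-\ln\big((1-y)^2-w^2\big).$$

Fix a sequence (2) on $\mathcal S_N$. By induction, every $F_j$ is even in $w$. We first bound its algebraic complexity independently of $N$ and of the coefficients.

LEMMA 4.1. *Let $D=4\cdot7^k$. Consider a segment in $\operatorname{Int}(\mathcal S_N)$, parametrized affinely by $v$ in an interval of length at least $1/4$. Each $dF_j/dv$ is a ratio of polynomials of degree at most $D$. At some point of the interval, $|d\mathcal V(F_i)/dv|\le60D^2$ for all $i<k$.*

PROOF. Let $P_0=(sy-w^2)((1-y)^2-w^2)$. Suppose that the polynomial $P_j$ has no zero in the interior, and that the gradients of $f$ and of $\mathcal V(F_i)$, $i<j$, can be written with denominator $P_j$ and numerators of smaller degree. This holds for $j=0$.

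Then $\det\nabla^2F_j=R_j/P_j^6$, where $\deg R_j\le6\deg P_j$ and $R_j$ has no zero in the interior. The supposition therefore holds for $P_{j+1}=P_jR_j$. Hence $\deg P_k\le D$, which proves the first assertion.

The restriction of $P_k$ to the line has at most $D$ complex roots. Some point of the interval is at distance at least $1/(10D)$ from all of them. For $i<k$, the derivative of $\frac12\ln(R_i/P_i^6)$ is a sum of at most $12D$ terms $\pm1/(2(v-\zeta))$, with $\zeta$ among these roots. This proves the second assertion. $\square$

Next we expand the $F_j$ near the boundary ray $y=w=0$. For $0<\delta,\varepsilon\le1$, introduce the coordinates

$$s=\frac{\sigma}{\varepsilon\sqrt\delta},\qquad y=\sqrt\delta\,t,\qquad w=\sqrt\delta\,u,\qquad(\sigma,t,u)\in\Omega=[1,2]^2\times[-1,1].$$

A linear change of variables alters $\mathcal V(F)$ only by a constant. With $\psi=u^2/(\sigma t)$,

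$$f=Ng-\ln\sigma-\ln t-\ln(1-\varepsilon\delta\psi).\tag{3}$$

Let $\Delta=\partial_t^2+\partial_u^2$. For $l\ge1$,

$$\Delta^l\psi=\sigma^{-1}\big[(2l)!\,u^2t^{-2l-1}+2l\,(2l-2)!\,t^{-2l+1}\big].\tag{4}$$

Set $b_0=1$, $\gamma_j=b_j+\sum_ia_{ji}$ and $\tau_j=Nb_j+\sum_ia_{ji}$. Define polynomials recursively by

$$p_j(\lambda)=b_j+\sum_{i<j}a_{ji}q_i(\lambda),\qquad q_j(\lambda)=\Big(\frac1{\gamma_j}+\frac{\lambda}{4\tau_j\delta}\Big)p_j(\lambda).\tag{5}$$

Their coefficients are nonnegative and do not depend on $\varepsilon$. By induction $p_j(0)=\gamma_j$ and $q_j(0)=1$, so $q_j(1)\ge1$.

LEMMA 4.2. *There is $B=e^{O(k^2)}$, $B\ge100$, for which the following holds with $\eta=B^{-k-2}$ and $r_j=2(k-j)+2$. Let $j\le k$, and suppose that*

$$\sqrt\delta\le\eta,\qquad N\delta^2\varepsilon\ge1/\eta,\qquad\varepsilon\delta\,q_i(1)\le\eta\quad\text{for all }i<j.\tag{6}$$

*Then on $\Omega$,*

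$$F_j=\tau_jg-\gamma_j\ln\sigma-b_j\ln t+\varepsilon\delta\,[p_j(\Delta)\psi+e_j],\qquad\|e_j\|_{r_j}\le B^{j+1}\eta\,p_j(1).\tag{7}$$

PROOF. The symbol $\lesssim$ will hide a factor $e^{O(k^2)}$ that does not depend on $B$. We take $B$ sufficiently large compared with these factors. For $r\le2k+2$ and $l\le k+1$, the $\|\cdot\|_r$ norms of $\Delta^l\psi$, $\ln t$ and $\sigma^2$ are all $\lesssim1$.

For $j=0$, expanding the last logarithm in (3) gives $\|e_0\|_{r_0}\lesssim\eta$, as required. Now assume (7) for an index $i<j$, and let $F^\circ=\tau_ig-\gamma_i\ln\sigma$. Direct computation gives

$$\mathcal V(F^\circ)=g-\ln\sigma,\qquad(\nabla^2F^\circ)^{-1}=\frac{\sigma^2}{\gamma_i}\oplus\frac{I_2+Y}{2\tau_i\delta}.$$

Here $Y$ is a fixed polynomial in $(\sqrt\delta\,t,\sqrt\delta\,u)$ without constant term, so $\|Y\|_{r_i}\lesssim\eta$. Put $X=(\nabla^2F^\circ)^{-1}\nabla^2(F_i-F^\circ)$. Then

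$$\mathcal V(F_i)=g-\ln\sigma+\tfrac12\ln\det(I+X).$$

We estimate $X$ in $\|\cdot\|_{r_i-2}$. The term $-b_i\ln t$ meets only the second block of the inverse Hessian. Its contribution to $X$ is therefore

$$\lesssim\frac{b_i}{\tau_i\delta}\le\frac1{N\delta}\le\eta\,\varepsilon\delta\,q_i(1).$$

Since $B^{i+1}\eta\le1$, (5) and (7) give $\|X\|_{r_i-2}\lesssim\varepsilon\delta q_i(1)\le\eta$. By the power series of the logarithm, replacing $\ln\det(I+X)$ by $\operatorname{tr}X$ causes an error $\lesssim\eta\,\varepsilon\delta q_i(1)$. Dropping $Y$ causes an error of the same size, and dropping $e_i$ causes an error $\lesssim B^{i+1}\eta\,\varepsilon\delta q_i(1)$. What remains of $\frac12\operatorname{tr}X$ is

$$\varepsilon\delta\Big(\frac{\sigma^2\partial_\sigma^2}{2\gamma_i}+\frac{\Delta}{4\tau_i\delta}\Big)p_i(\Delta)\psi=\varepsilon\delta\,q_i(\Delta)\psi,$$

because $p_i(\Delta)\psi$ is proportional to $1/\sigma$. We conclude that

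$$\mathcal V(F_i)=g-\ln\sigma+\varepsilon\delta\,[q_i(\Delta)\psi+\tilde e_i],\qquad\|\tilde e_i\|_{r_i-2}\le B^{i+2}\eta\,q_i(1).$$

Substitution in (2), whose coefficients are nonnegative, proves (7). $\square$

The number $q_j(1)$ measures how much the term $\psi$ has been amplified. Convexity limits this amplification.

LEMMA 4.3. *Let $L=300D^2+60D^2e^{4D}$. Under (6), $\varepsilon\delta\,q_j(1)\le L$.*

PROOF. Note that $\|e_j\|_2\le p_j(1)/100$.

First fix $\sigma=t=1$, and let the original variable $w$ range over $[-\frac12,\frac12]$. This segment lies in the interior, since $sy=1/\varepsilon\ge1$ and $y\le1/4$. On it $|\partial_wf|\le5N$. By Lemma 4.1, $\partial_wF_j\le60D^2\tau_j$ at some $w\in[\frac14,\frac12]$. Lemma 2.2 then gives

$$\partial_u^2F_j(1,1,0)=\delta\,\partial_w^2F_j\big|_{w=0}\le240D^2e^{4D}\tau_j\delta .$$

By (4), (7) and the convexity of $g$, the left side is at least $\varepsilon\delta p_j(1)$. Hence

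$$\varepsilon\,p_j(1)\le240D^2e^{4D}\tau_j.\tag{8}$$

Next fix $t=u=1$, and let $\sigma$ range over $[1,2]$. Here $|\partial_\sigma f|\le2$, so Lemma 4.1 gives $|\partial_\sigma F_j|\le60D^2\gamma_j$ at some point. By (4) and (7), $-\partial_\sigma F_j\ge\varepsilon\delta p_j(1)/5$ on the whole segment. Hence

$$\varepsilon\delta\,p_j(1)\le300D^2\gamma_j.\tag{9}$$

The lemma follows from (5), (8) and (9). $\square$

THEOREM 4.4. *Every $\vartheta$-self-concordant barrier of level $k$ for $\mathcal S_N$ has $\vartheta\ge\exp(-O(8^k))\sqrt N$.*

PROOF. Put $\varepsilon_j=(\eta/L)^j$ and $\delta=(N\eta\,\varepsilon_{k+1})^{-1/2}$. Since $\ln(1/\varepsilon_{k+1})=O(k7^k)$ and $\ln(1/\eta)=O(k^3)$, it suffices to show that $\vartheta\ge\eta^2/\delta$. If $\sqrt\delta>\eta$, this follows from $\vartheta\ge1$. Assume then that $\sqrt\delta\le\eta$.

We claim that $\varepsilon_{j+1}\delta q_j(1)\le\eta$ for $j=0,\dots,k$. If this is known for the indices below $j$, then (6) holds with $\varepsilon=\varepsilon_j$. Lemma 4.3 gives $\varepsilon_j\delta q_j(1)\le L$, which is the claim for $j$.

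Now apply (7) with $j=k$ and $\varepsilon=\varepsilon_{k+1}$. We have

$$b_k\le\tau_k/N\le\eta\tau_k\delta,\qquad\varepsilon\delta p_k(1)\le4\tau_k\delta\cdot\varepsilon\delta q_k(1)\le4\eta\tau_k\delta .$$

By the choice of $B$, the first two $t$-derivatives of $F_k-\tau_kg$ are at most $\tau_k\delta/2$ in absolute value. At $(\sigma,t,u)=(1,1,0)$ we have $\partial_tg=2\sqrt\delta/(1-\sqrt\delta)$ and $\partial_t^2g=2\delta/(1-\sqrt\delta)^2$. At this point, therefore,

$$\partial_tF_k\ge\tau_k\sqrt\delta,\qquad\partial_t^2F_k\le3\tau_k\delta .$$

Thus $\vartheta\ge\tau_k/3$. The point $(1,0,0)$ is on the boundary, so Proposition 2.1 gives $3\tau_k\delta\ge1$. It follows that $\vartheta\ge1/(9\delta)\ge\eta^2/\delta$. $\square$

PROOF OF THEOREM 3.1. On a product of spectrahedra with block diagonal data, $f$ is a sum of functions of separate variables. By induction, so is every $F_j$. If $F_k$ is a self-concordant barrier, each summand is a self-concordant barrier of level $k$ for its factor, and their least parameters add.

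If $m<3n$, take the product of $n$ half-lines, which gives $\vartheta\ge n$. Otherwise let $N=\lfloor m/n\rfloor$, and take $\lfloor n/3\rfloor$ copies of $\mathcal S_N$ together with at most two half-lines. The size is at most $2m/3+n\le m$, and Theorem 4.4 gives $\vartheta\ge\lfloor n/3\rfloor\exp(-O(8^k))\sqrt N$. $\square$

PROOF OF THEOREM 3.2(2). By the same product argument, it suffices to prove that $\vartheta\ge c_kN^{1/(k+1)}$ on $[0,1]$, where now $f=-\ln y+Ng$ and $g=-\ln(1-y)$.

Let $\delta=(M/N)^{1/(k+1)}$, with $M$ large in terms of $k$. Since $\vartheta\ge1$, we may assume that $\delta\le1/16$. Put $y=\sqrt\delta\,t$ for $t\in[1,2]$, so that $\partial_t^2g=\delta e^{2g}$. With $\tau_j$ and $r_j$ as above, we claim that

$$F_j=\tau_j(g+e_j),\qquad\|e_j\|_{r_j}=O_k\big(N^{-1}\delta^{-j}\big).$$

This is clear for $j=0$. If it holds for $i<k$, then

$$\mathcal V(F_i)=g+\tfrac12\ln\big(1+\delta^{-1}e^{-2g}\partial_t^2e_i\big).$$

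Since $N^{-1}\delta^{-i-1}\le1/M$ is small, the last term is $O_k(N^{-1}\delta^{-i-1})$ in $\|\cdot\|_{r_i-2}$. The claim follows from (2).

In particular $\|e_k\|_2=O_k(\delta/M)$. At $t=1$ we obtain $\partial_tF_k\ge\tau_k\sqrt\delta/2$ and, using Proposition 2.1, $1\le\partial_t^2F_k\le2\tau_k\delta$. Therefore $\vartheta\ge\tau_k/8\ge1/(16\delta)$. $\square$

**5. Self-concordance in the polyhedral case.** Let $\mathcal P=\{x\mid a_i^Tx\ge c_i,\ i=1,\dots,m\}$. We use the iteration

$$F_0=f/m,\qquad F_{j+1}=F_j+\rho_j\mathcal V(F_j),\tag{10}$$

with small $\rho_j\in(0,1]$ depending only on $n$ and $k$. Rescaling $F_0$ changes $\mathcal V(F_0)$ by a constant, so (10) has the form (2). The main difficulty is to preserve convexity.

In this section $K$, and the constants implied by $O(\cdot)$, are bounded by a power of $2n$ whose exponent depends only on $k$. Their values may change from line to line. They never depend on $m$, on $\mathcal P$, or on the point considered.

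Let $z_i(x)=-a_i/(a_i^Tx-c_i)$, and let $\langle\cdot\rangle$ denote the average over $i$. A homogeneous polynomial $p$ of degree $d_p$ defines a *moment* $\mu_p=\langle p(z_i)\rangle$. For any $\beta\in\mathbb R^m$, dots denote derivatives at $t=0$ along the curve $z_i/(1-t\beta_i)$. Thus

$$\dot\mu_p=d_p\langle p\beta\rangle,\qquad\ddot\mu_p=d_p(d_p+1)\langle p\beta^2\rangle,\qquad\dddot\mu_p=d_p(d_p+1)(d_p+2)\langle p\beta^3\rangle.\tag{11}$$

When $\beta_i=z_i^T\xi$, this curve is $z_i(x+t\xi)$. It will be useful to allow other $\beta$ as well.

Fix an interior point $x_0$. Once $\nabla^2F_r(x_0)$ is known to be positive definite for $r<j$, put

$$\ell_r(z)=z^T\nabla^2F_r(x_0)^{-1}z,\qquad W_j=\prod_{r<j}(1+\ell_r),\qquad Q_j(\beta)=\langle W_j\beta^2\rangle .$$

We define lists $\mathcal M_j$ of homogeneous polynomials, starting from $\mathcal M_0=(1)$. Let $\zeta=\nabla^2F_j(x_0)^{-1/2}z$, so that $\|\zeta\|^2=\ell_j$. The list $\mathcal M_{j+1}$ consists of the *lower* polynomials $p$ and $p\zeta_a$, and the *top* polynomials $p\zeta_a\zeta_b$, for $p\in\mathcal M_j$ and $1\le a,b\le n$. Repeated entries are treated as distinct.

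The list $\mathcal M_j$ has $(1+n+n^2)^j$ entries. Each has degree at most $2j$ and is bounded in absolute value by $W_j$.

We will represent $F_j$ near $x_0$ as

$$F_j=f/m+\Phi_j(\mu),\qquad\mu=(\mu_p)_{p\in\mathcal M_j}.\tag{12}$$

Given such a representation, define at $x_0$ the polynomial and the quadratic form

$$\omega^{(j)}=1+\sum_pd_p(d_p+1)(\partial_p\Phi_j)\,p,\qquad h_j(\beta)=\langle\omega^{(j)}\beta^2\rangle+\sum_{p,q}(\partial_p\partial_q\Phi_j)\dot\mu_p\dot\mu_q .\tag{13}$$

By (11), $h_j(\beta)=D^2F_j(x_0)[\xi,\xi]$ when $\beta_i=z_i^T\xi$. We apply the notation (1) pointwise to the homogeneous components of $\omega^{(j)}$. Let $\Lambda=(2k+2)(2k+3)$ and $\alpha_j=\alpha(4\Lambda)^{j-k}$, with $\alpha$ from Lemma 2.3.

THEOREM 5.1. *The $\rho_j$ can be chosen, with $1/\rho_j\le K$, so that the following hold for every $\mathcal P$, every $x_0$ and every $j\le k$.*

(a) *$\langle W_j\rangle\le K$. Moreover (12) holds near $x_0$, with a smooth $\Phi_j$ whose derivatives of orders $1,\dots,2(k-j)+3$ at $\mu(x_0)$ are bounded by $K$.*

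(b) *$\omega^{(j)}\ge W_j/K$ and $(\omega^{(j)})^-\le\alpha_j\omega^{(j)}$.*

(c) *$h_j(\beta)\ge Q_j(\beta)/K$ for all $\beta\in\mathbb R^m$. In particular, $\nabla^2F_j(x_0)\succ0$.*

PROOF. For $j=0$ take $\Phi_0=0$. Assume the assertions for some $j<k$, and write $\omega=\omega^{(j)}$, $\ell=\ell_j$ and $\rho=\rho_j$.

*Part (a).* For $\beta=\zeta_a$ we have $h_j(\beta)=1$. By (c), $\langle W_j\zeta_a^2\rangle\le K$, so $\langle W_{j+1}\rangle\le K$.

Let $G(x)=\nabla^2F_j(x_0)^{-1/2}\nabla^2F_j(x)\nabla^2F_j(x_0)^{-1/2}$. Near $x_0$, (11) and (12) give

$$G=\langle\zeta\zeta^T\rangle+\sum_pd_p(d_p+1)\,\partial_p\Phi_j(\mu)\,\langle p\,\zeta\zeta^T\rangle+\sum_{p,q}d_pd_q\,\partial_p\partial_q\Phi_j(\mu)\,\langle p\zeta\rangle\langle q\zeta\rangle^T .\tag{14}$$

We regard (14) as a function of the moments of $\mathcal M_{j+1}$. It is affine in the top moments and equals $I$ at the base point. Its derivatives there, through order $2(k-j)+1$, are $O(1)$. Hence $\Phi_{j+1}=\Phi_j+\frac\rho2\ln\det G$ satisfies (a).

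*Part (b).* Differentiating $\ln\det G$ with respect to the moments, we obtain

$$\omega^{(j+1)}=\omega+\tfrac\rho2\,\ell\,\omega''+\rho e .$$

The middle term comes from the top moments. The polynomial $e$ is a combination of lower polynomials with coefficients $O(1)$. Each lower polynomial is bounded in absolute value by $W_j\sqrt{1+\ell}\le K\omega\sqrt{1+\ell}$. Since $\rho\sqrt{1+\ell}\le\sqrt\rho\,(1+\rho\ell)$, the absolute values of the homogeneous components of $\rho e$ sum to at most $K\sqrt\rho\,(1+\rho\ell)\omega$.

Lemma 2.3 gives $\omega''\ge2\omega$. Therefore

$$\omega^{(j+1)}\ge(1-K\sqrt\rho)(1+\rho\ell)\omega,\qquad(\omega^{(j+1)})^-\le(\Lambda\alpha_j+K\sqrt\rho)(1+\rho\ell)\omega .$$

Part (b) follows once $K\sqrt\rho\le\min(1/2,\Lambda\alpha_j)$.

*Part (c).* The lower polynomials are bounded by $\sqrt{W_jW_{j+1}}$. By (11) and the Cauchy–Schwarz inequality, the lower moments satisfy $\dot\mu=O(\sqrt{Q_j})$ and $\ddot\mu=O(\sqrt{Q_jQ_{j+1}})$. The top moments satisfy $\dot\mu=O(\sqrt{Q_{j+1}})$. Since (14) is affine in the top moments,

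$$\dot G=\langle\omega'\beta\,\zeta\zeta^T\rangle+O(\sqrt{Q_j}),\qquad\operatorname{tr}\ddot G=\langle\omega''\ell\beta^2\rangle+O(\sqrt{Q_jQ_{j+1}}).\tag{15}$$

We need a lower bound on $\operatorname{tr}\ddot G-\|\dot G\|^2$, the second derivative of $\ln\det G$.

Let $\chi$ be the indicator of the indices $i$ with $\ell(z_i)>M$, where $M\ge1$ will be chosen shortly. Then $\langle W_j\chi\rangle\le K/M$. Thus $\langle p\beta\chi\rangle=O(\sqrt{Q_j/M})$ for $p\in\mathcal M_j$, and (13) yields

$$h_j(\beta)=\langle\omega\beta^2\chi\rangle+h_j((1-\chi)\beta)+O(M^{-1/2}Q_j(\beta)).$$

By (c), the middle term is nonnegative and $Q_j\le Kh_j$. We may therefore fix $M=O(1)$ so that $\langle\omega\beta^2\chi\rangle\le(1+\alpha)h_j(\beta)$ for all $\beta$. Taking $\beta=v^T\zeta$ with $v\in\mathbb R^n$ gives

$$\langle\omega\chi\,\zeta\zeta^T\rangle\preceq(1+\alpha)I.\tag{16}$$

Put $Z=\langle\omega'\beta\chi\,\zeta\zeta^T\rangle$, so that $Z=O(\sqrt{Q_{j+1}})$. The indices with $\ell\le M$ contribute $O(M\langle W_j|\beta|\rangle)=O(\sqrt{Q_j})$ to $\dot G$. Hence $\dot G=Z+O(\sqrt{Q_j})$.

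For symmetric $Y$ with $\|Y\|=1$, we have $|\zeta^TY\zeta|\le\sqrt\ell\,\|Y\zeta\|$. The Cauchy–Schwarz inequality, (16) and Lemma 2.3 give

$$(\operatorname{tr}YZ)^2\le\Big\langle\frac{(\omega')^2}{\omega}\ell\beta^2\Big\rangle\big\langle\omega\chi\|Y\zeta\|^2\big\rangle\le(1-2\alpha)(1+\alpha)\langle\omega''\ell\beta^2\rangle .$$

Thus $\|Z\|^2\le(1-\alpha)\langle\omega''\ell\beta^2\rangle$. Also $\langle\omega''\ell\beta^2\rangle\ge(Q_{j+1}-Q_j)/K$, by (b) and Lemma 2.3. It now follows from (15) that

$$\operatorname{tr}\ddot G-\|\dot G\|^2\ge\alpha\langle\omega''\ell\beta^2\rangle-K\sqrt{Q_jQ_{j+1}}\ge Q_{j+1}/K-KQ_j .$$

Finally, $h_{j+1}=h_j+\frac\rho2(\operatorname{tr}\ddot G-\|\dot G\|^2)$. For small $\rho$, the term $h_j\ge Q_j/K$ absorbs the negative multiple of $Q_j$, which proves (c). All the restrictions on $\rho$ are uniform in $\mathcal P$ and $x_0$, and can be met with $1/\rho=O(1)$. $\square$

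PROOF OF THEOREM 3.2(1). Let $\xi\ne0$ and $\beta_i=z_i^T\xi$. By (11) and Theorem 5.1(a), the moments of $\mathcal M_k$ satisfy

$$|\dot\mu|\le K\min(\sqrt{Q_k},\|\beta\|_\infty),\qquad|\ddot\mu|\le KQ_k,\qquad|\dddot\mu|\le K\|\beta\|_\infty Q_k .$$

The chain rule and Theorem 5.1(c) give, at $x_0$,

$$(DF_k[\xi])^2\le KQ_k,\qquad D^2F_k[\xi,\xi]\ge Q_k/K,\qquad|D^3F_k[\xi,\xi,\xi]|\le K\|\beta\|_\infty Q_k.\tag{17}$$

It remains to compare $\|\beta\|_\infty$ with $Q_k$. This step parallels the telescoping argument of Cohen et al. (2019). For $r<k$, (13) gives $h_r(\beta)\le KQ_r\le KQ_k$. By the Cauchy–Schwarz inequality,

$$\ell_r(z_i)\ge\frac{\beta_i^2}{h_r(\beta)}\ge\frac{\beta_i^2}{KQ_k}.$$

For every $i$, therefore,

$$Q_k\ge\frac1mW_k(z_i)\beta_i^2\ge\frac{\beta_i^{2k+2}}{m(KQ_k)^k},\qquad\text{so that}\qquad\|\beta\|_\infty^2\le Km^{1/(k+1)}Q_k .$$

Together with (17), this shows that $Km^{1/(k+1)}F_k$, for a sufficiently large $K$, satisfies both self-concordance inequalities with $\vartheta\le(2n)^{d_k}m^{1/(k+1)}$.

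By Theorem 5.1(c), $\nabla^2F_j\succeq\nabla^2f/(Km)$. Each $\mathcal V(F_j)$ is thus bounded below on bounded subsets of the interior. Since $f$ tends to infinity at every boundary point, so does $F_k$. $\square$
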